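\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dyn}{\mathrm{dyn}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{The price of static cache-lines in pebble games with partial computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pebble game with partial computations handles cache-lines of $B$ words by assuming that every value has a fixed place in memory. We study the choice of these places, the \emph{layout}, for single-level DAGs. This amounts to reordering the rows and columns of a sparse matrix before multiplying it with a vector. A layout is measured by the cost of its best pebbling strategy, and every layout is within a factor $B^2$ of the optimal one. We prove that, for large caches, efficient algorithms can guarantee essentially nothing better. For all fixed $B\ge2$ and $\varepsilon\in(0,1)$, and every fixed cache of at least $C(B/\varepsilon)^6$ lines, where $C$ is an absolute constant, no polynomial-time algorithm finds a $(1-\varepsilon)B^2$-approximate layout unless $\mathrm{NP}=\mathrm{RP}$. The proof uses the recent Unique Games Theorem. For the same cache sizes, we show unconditionally that the best fixed layout can cost $(1-\varepsilon)B^2$ times as much as an execution that exchanges words between lines. This gap never exceeds $B^2$.
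\end{abstract}

\section{Introduction}
The I/O complexity of a computation is the number of transfers that it needs between a slow memory and a cache of $M$ words. The Red-Blue Pebble Game of Hong and Kung \cite{HK81} counts transfers of single words, for a computation given as a directed acyclic graph (DAG). In the I/O model of Aggarwal and Vitter \cite{AV88}, one transfer moves a \emph{cache-line} of $B$ words.

Sobczyk \cite{Sob24} introduced a pebble game with \emph{partial computations}, in which a node absorbs its operands one at a time. The game is already rich on single-level DAGs, where every edge leads from an input to an output. These describe updates $y\gets y+Ax$ with a sparse matrix $A$. For such DAGs and a cache of two words, \cite{Sob24} reports NP-completeness and constant-factor approximations. Cache-lines are handled by contracting each line to one node, which rests on the following assumption.

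\begin{assumption}[Static cache-line, after \cite{Sob24}]\label{ass:static}
Every node stays in the same cache-line throughout the execution.
\end{assumption}

It is suggested in \cite{Sob24} that the assumption might be dispensable. It raises two questions. The first is how the lines should be chosen. The contraction takes them as given, whereas a programmer is free to reorder the entries of $x$ and $y$. The second is how much is lost by keeping the lines fixed, even if they are chosen optimally.

For a small example, let $B=2$ and $M=4$. Suppose that $y_1,y_2$ both depend on $x_1,x_2$, and that $y_3,y_4$ both depend on $x_3,x_4$. If the lines of both vectors have indices $\{1,2\}$ and $\{3,4\}$, then six transfers suffice. With $\{1,3\}$ and $\{2,4\}$, seven are needed. In general, a poor layout causes two losses. A transfer may bring one useful word instead of $B$, and the cache may hold $M/B$ useful words instead of $M$. We show that both losses, and hence a factor $B^2$, can be unavoidable.

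\paragraph{Contributions.}
All results concern single-level DAGs. Fix $B\geq2$ and $\varepsilon\in(0,1)$, and let $C$ be a sufficiently large absolute constant.
\begin{enumerate}[(i)]
\item For every fixed cache of at least $C(B/\varepsilon)^6$ lines, no polynomial-time algorithm finds a layout within a factor $(1-\varepsilon)B^2$ of the optimum, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem \ref{thm:hard}). This holds even if the best pebbling strategy for the returned layout is supplied for free. The proof is a reduction from Unique Games, whose NP-hardness is proved in the preprint \cite{UG26}.
\item For the same cache sizes, there are DAGs on which Assumption \ref{ass:static} increases the cost by a factor of at least $(1-\varepsilon)B^2$, however the lines are chosen (Theorem \ref{thm:gap}). This result is unconditional.
\item Both bounds are tight up to the factor $1-\varepsilon$. Every layout is within a factor $B^2$ of every other, even if the latter may exchange words between lines (Proposition \ref{prop:upper}). Some lower bound on the cache size is needed in (i), since a greedy algorithm has ratio $O(M\log B)$ (Proposition \ref{prop:greedy}).
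\end{enumerate}

\paragraph{Prior work.}
The complexity of red-blue pebbling was studied in \cite{DL18,PW20}. Papp, Sobczyk and Yzelman \cite{PSY25} proved that their variant of the game with partial computations is NP-hard to approximate within $n^{1-\varepsilon}$. That result uses DAGs with many levels, a cache that grows with the input, and single-word transfers, so layouts play no role in it.

The closest hardness results for layouts are those of Petrank and Rawitz \cite{PR02} on data placement and of Lavaee \cite{Lav16} on data packing. Both prove strong inapproximability for a \emph{prescribed} sequence of accesses. In the pebble game, each operation occurs once and the order is chosen after the layout, so a lower bound has to hold against all orders. For sparse matrices, Pinar and Heath \cite{PH99} showed that reordering to create contiguous nonzeros is NP-hard, and Ahrens and Boman \cite{AB20} showed the same for grouping adjacent rows and columns into blocks. Reordering heuristics for cache performance include \cite{YB09,AKA12}. Bender et al.\ \cite{BBFJV10} determined the worst-case I/O complexity of sparse matrix-vector products, which does not address the optimum of an individual matrix. We know of no earlier result that gives the factor $B^2$ in (i) or (ii).

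Several of our tools are standard. Encoding a label by a coordinate, suppressing other encodings by noise, and decoding from short lists follows the pattern of Unique Games reductions such as \cite{KKMO07}. Our gadget is a lift defined by voltages \cite{GT87}. Spreading constraints at random over many copies of each variable, and discarding short cycles, is used in \cite{FV98}. The division of a strategy into phases is from \cite{HK81}.

\section{Pebble game, layouts and hardness}\label{sec:hard}
Let $G$ be a single-level DAG, possibly with isolated inputs and outputs. Throughout, $B\ge2$, and the cache holds an integer number $c=M/B\ge2$ of lines. A \emph{layout} $\Lambda$ consists of a partition of the inputs and a partition of the outputs into \emph{lines} of at most $B$ nodes. A line with exactly $B$ nodes is \emph{full}.

\paragraph{Game rules.}
Pebbles are placed on lines, and at most $c$ are present at any time. The game starts without pebbles, and it ends when neither edges nor pebbles remain. The first four moves of Table \ref{tab:rules} give the game of \cite{Sob24} on the contracted DAG. We write $\cost(G,\Lambda)$ for the minimum cost of a strategy that uses these four moves, and
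\[
\OPT(G)=\min_\Lambda \cost(G,\Lambda).
\]
The fifth move removes Assumption \ref{ass:static}. It is used only in Section \ref{sec:approx}.

\begin{table}[htb]
\centering\small
\caption{The moves of the game. A yellow pebble marks a modified line.}
\label{tab:rules}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r p{11.3cm}}
\hline
\textbf{Move (Cost)} & \textbf{Effect}\\\hline
LOAD (1) & A line without a pebble receives a red one.\\
REMOVE (0) & A line loses its red pebble.\\
COMPUTE (0) & An edge with both endpoints in pebbled lines is deleted. The pebble on the output line becomes yellow.\\
STORE (1) & A yellow pebble becomes red.\\\hline
SWAP (0) & Two inputs, or two outputs, in different pebbled lines exchange places. Both pebbles become yellow.\\\hline
\end{tabular}
\end{table}

\paragraph{Hardness.}
The main result is the following.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ with the following property. Fix $B\ge2$, $\varepsilon\in(0,1)$ and $c\ge C(B/\varepsilon)^6$. Suppose that a polynomial-time algorithm, given any single-level DAG $G$, returns with probability at least $2/3$ a layout $\Lambda$ with
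\[
\cost(G,\Lambda)\le(1-\varepsilon)B^2\cdot\OPT(G).
\]
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

A \emph{unique game} $\Psi$ has disjoint sets of variables $U$ and $V$, a label set $[R]$, and a nonempty list of constraints $(u,v,\pi)$. Here $u\in U$, $v\in V$, and $\pi$ is a permutation of $[R]$. A labeling $\ell$ satisfies the constraint if $\ell(v)=\pi(\ell(u))$. The largest fraction of constraints satisfied by one labeling is $\val(\Psi)$. By a \emph{random $u$} we mean the $U$-variable of a uniformly random constraint. We use the following statement, conjectured by Khot \cite{Kho02}.

\begin{theorem}[{\cite[Theorem 1.1]{UG26}}]\label{thm:ug}
For every $\delta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish $\val(\Psi)\ge1-\delta$ from $\val(\Psi)\le\delta$, for unique games with label set $[R]$.
\end{theorem}

The reduction is built from a gadget whose edges can be partitioned into \emph{tiles} in many ways, one for each label. If the lines are aligned with a tile, then one LOAD deletes about $cB$ of its edges. However, a tile has edge density only $1/B$. If each line contributes just one node to it, then one LOAD deletes about $c/B$ edges. Most of the proof shows that no other use of the cache does better, unless the layout encodes a good labeling.

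We choose the parameters in the following order. First,
\[
\theta=\frac1{\lceil12/\varepsilon\rceil},\qquad k=\frac{c-1}{\theta},\qquad \eta=\frac{\theta}{60cB},\qquad \lambda=\frac{2\ln(6kB)}{\theta},\qquad \tau=(2c)^{1/3}.
\]
Next we choose a positive integer $t$, and then a rational $\delta>0$, such that
\begin{equation}\label{eq:param}
2B\max_{j>t}j(1-\eta)^j+4(Bt)^2\delta\le\frac{\theta}{(2kB)^2}
\qquad\text{and}\qquad 2k\delta\le\eta .
\end{equation}
The construction works for any constant $R$ that is a multiple of the integer $1/\eta$. This is no restriction in Theorem \ref{thm:ug}: the value is unchanged if we replace $[R]$ by $[R]\times[1/\eta]$ and let the permutations act on the first coordinate. Put $r=(1-\eta)R$.

\paragraph{The gadget.}
The edges of a tile will be prescribed by a table $s$ with the following property.

\begin{lemma}\label{lem:table}
There is a map $s:[k]^2\to\Z_B$ such that, for all $P,Q\subseteq[k]$, $\varphi:P\to\Z_B$ and $\psi:Q\to\Z_B$,
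\[
\bigl|\{(p,q)\in P\times Q: s(p,q)=\psi(q)-\varphi(p)\}\bigr|\le(1+\theta)\frac{|P||Q|}{B}+\lambda(|P|+|Q|).
\]
\end{lemma}
\begin{proof}
Choose $s$ uniformly at random. Fix $(P,Q,\varphi,\psi)$ with $|P|+|Q|=j\ge1$. The left side is a binomial variable $Z$ with mean $\mu=|P||Q|/B$, and $\E[(1+\theta)^Z]\le e^{\theta\mu}\le(1+\theta)^{(1+\theta)\mu}$. By Markov's inequality, the bound fails with probability at most $(1+\theta)^{-\lambda j}\le(6kB)^{-j}$. There are at most $(2kB)^j$ such quadruples, and $\sum_{j\ge1}3^{-j}<1$.
\end{proof}

Next we define a bipartite \emph{base graph} $F$. A \emph{rod} is an axis-parallel set of $k$ points in the grid $[k]^r$. For $y\in[k]^r$ and $a\in[r]$, let $y^a$ be the rod through $y$ in direction $a$. Two distinct rods share at most one point.
\begin{itemize}
\item A left vertex is a function $x$ from the set of all rods to $[k]$.
\item A right vertex is a pair $(y,x')$, where $y\in[k]^r$ and $x'$ is a function from the rods that miss $y$ to $[k]$.
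\item The vertices $x$ and $(y,x')$ are adjacent if $x$ extends $x'$.
\end{itemize}
The edges thus correspond to the pairs $(x,y)$. Fix such a pair and a direction $a$. For $p\in[k]$, let $x_p$ be $x$ with its value on $y^a$ replaced by $p$. For $q\in[k]$, let $y_q$ be $y$ with its $a$-th coordinate replaced by $q$. The right endpoint $\hat y_q$ of the edge $(x_p,y_q)$ does not depend on $p$, because $y^a$ passes through $y_q$. Hence the vertices $x_p$ and $\hat y_q$ induce a complete bipartite graph $K_{k,k}$, which we call an \emph{$a$-block}. For each $a$, the $a$-blocks partition the edges of $F$.

\begin{lemma}\label{lem:base}
If two distinct vertices of $F$ have more than one common neighbor, then their common neighbors are exactly one side of a block. Moreover, a vertex outside a block has at most one neighbor in it.
\end{lemma}
\begin{proof}
Two distinct left vertices have one common neighbor for each point that lies on all the rods where they differ. If there are two such points, then they differ on just one rod, and their common neighbors are the right side of a block.

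Suppose that two distinct right vertices have a common neighbor $x$. Then their grid points are distinct. Every common neighbor agrees with $x$, except possibly on a rod through both points. If there is no such rod, then $x$ is the only common neighbor. Otherwise the rod is unique, and the common neighbors are the left side of a block.

Finally, two vertices on the same side of a block have exactly $k$ common neighbors by the first claim. The block already contains $k$ of them, so there is none outside it.
\end{proof}

The \emph{gadget} $H$ has a \emph{fiber} $\{w\}\times\Z_B^r$ for every vertex $w$ of $F$. Left fibers consist of inputs and right fibers of outputs. For an edge $(x,y)$ of $F$ with right endpoint $\hat y$, define $h(x,y)\in\Z_B^r$ by
\[
h(x,y)_a=s\bigl(x(y^a),\,y(a)\bigr),
\]
where $y(a)$ is the $a$-th coordinate of $y$. For every $z\in\Z_B^r$, the gadget has an edge from $(x,z)$ to $(\hat y,z+h(x,y))$. In particular, \emph{a node has at most one neighbor in each fiber}.

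Consider an $a$-block, and let $e_a$ be the $a$-th unit vector. For $b\ne a$, the value of $x_p$ on a rod in direction $b$ does not depend on $p$. Therefore
\begin{equation}\label{eq:voltage}
h(x_p,y_q)=s(p,q)\,e_a+o_q,
\end{equation}
where the vector $o_q$ does not depend on $p$ and has $a$-th coordinate zero. Call a coset of $\Z_Be_a$ a \emph{segment} in direction $a$. For each $z$ with $z_a=0$, the $2k$ segments
\[
\{x_p\}\times(z+\Z_Be_a)\quad(p\in[k]),\qquad \{\hat y_q\}\times(z+o_q+\Z_Be_a)\quad(q\in[k])
\]
induce a subgraph with $2kB$ nodes and $k^2B$ edges. We call it an \emph{$a$-tile}. The tiles of a block partition the nodes of its fibers and the edges between these fibers. Consequently, for each $a$, the $a$-tiles partition the edges of $H$.

Now suppose that every fiber is partitioned into \emph{fragments} of at most $B$ nodes. A node is \emph{$a$-marked} if the $a$-th coordinate is not constant on its fragment. An $a$-tile is \emph{clean} if it has no two $a$-marked nodes in different fibers. An edge is \emph{good} if its $a$-tile is clean for every $a\in[r]$. The next lemma shows that, among few fragments, the good edges have density at most about $1/B$.

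\begin{lemma}\label{lem:gadget}
Let $\cI$ be a set of input fragments and $\cO$ a set of output fragments, with $|\cI|+|\cO|\le2c$. The number of good edges between them is at most
\[
(1+\theta)\frac{|\cI||\cO|}{B}+D\,(|\cI|+|\cO|),\qquad\text{where } D=4B\tau^2+B+\lambda\tau .
\]
\end{lemma}
\begin{proof}
Let $S$ be the set of vertices of $F$ whose fibers contain a member of $\cI\cup\cO$. Then $|S|\le2c=\tau^3$. Call a vertex \emph{heavy} if its fiber contains more than $\tau$ members. There are at most $\tau^2$ heavy vertices, and we set them aside. Then, as long as some block contains more than $\tau$ of the remaining vertices of $S$, we remove all its remaining vertices as one \emph{cluster}. There are at most $\tau^2$ clusters. Let $S_0$ be the set that is left at the end.

\emph{Edges outside clusters.} We orient all edges of $F[S]$ that do not lie inside a cluster.
\begin{itemize}
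\item An edge with a heavy endpoint points to a heavy endpoint. This gives out-degree at most $\tau^2$.
\item An edge between a cluster and a vertex of a later cluster, or of $S_0$, points to the earlier cluster. That vertex lies outside the block of the cluster. By Lemma \ref{lem:base} it has at most one neighbor there, so this adds at most $\tau^2$ to its out-degree.
\item By Lemma \ref{lem:base}, two vertices have at most $\tau$ common neighbors in $S_0$. In a subgraph of $F[S_0]$ with minimum degree $d$, counting paths of length two from one vertex gives $d(d-1)\le\tau|S_0|\le\tau^4$. Hence $d\le2\tau^2$. Repeatedly removing a vertex of minimum degree orients $F[S_0]$ with out-degree at most $2\tau^2$.
\end{itemize}
A fragment has at most $B$ edges to any one fiber. So at most $4B\tau^2(|\cI|+|\cO|)$ edges between $\cI$ and $\cO$ lie over oriented edges of $F$.

\emph{Edges inside a cluster.} Fix a cluster, taken from an $a$-block. Let $\cI'\subseteq\cI$ and $\cO'\subseteq\cO$ be the fragments in its fibers. Charge each good edge between them that has an $a$-marked endpoint to its other endpoint, choosing arbitrarily if both are marked. A charged node lies in exactly one tile of the block, and this tile is clean. All $a$-marked nodes of the tile lie in one fiber, where the charged node has at most one neighbor. So there are at most $B(|\cI'|+|\cO'|)$ such edges.

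The other good edges join fragments on which the $a$-th coordinate is constant. We claim that two fragments are joined by at most one good edge. Indeed, suppose that they are joined by two edges, from $z$ to $z+h$ and from $z'$ to $z'+h$. Choose $b$ with $z_b\ne z'_b$. All four endpoints are $b$-marked, so neither edge is good.

No vertex of the cluster is heavy. We can therefore split the fragments of $\cI'$ with constant $a$-th coordinate into $\lfloor\tau\rfloor$ layers, each with at most one fragment per fiber. We do the same for $\cO'$. An input layer and an output layer determine sets $P,Q\subseteq[k]$ of fibers, and maps $\varphi,\psi$ that record the constant coordinates. By \eqref{eq:voltage}, the fragments at $p$ and $q$ can be adjacent only if $s(p,q)=\psi(q)-\varphi(p)$. Summing Lemma \ref{lem:table} over all pairs of layers bounds the number of these good edges by
\[
(1+\theta)|\cI'||\cO'|/B+\lambda\tau(|\cI'|+|\cO'|).
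\]
The clusters are disjoint, so summing over them completes the proof.
\end{proof}

\paragraph{The reduction.}
Given $\Psi$, take an integer $N\ge\max\{N_0,|V|^{4c+1}\}$, where $N_0$ is a sufficiently large constant depending on $B,c,\varepsilon,R$. The node set of $G$ is
\[
\{\mathrm{in},\mathrm{out}\}\times V\times[N]\times\Z_B^R .
\]
Fixing the first three coordinates gives an \emph{array}, which we identify with $\Z_B^R$. Let $n$ be the number of nodes, let $T=\lceil n\ln^2n\rceil$, and let $K$ be the number of vertices of $F$, which is a constant. The edges of $G$ are the union of $T$ independent random \emph{copies} of $H$. Each copy is generated as follows.
\begin{enumerate}
\item Choose a random $u$ and a uniformly random injection $\sigma:[r]\to[R]$.
\item For every vertex $w$ of $F$, choose independently and uniformly a constraint $(u,v_w,\pi_w)$ at $u$, an index $i_w\in[N]$, and a shift $b_w\in\Z_B^R$.
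\item The \emph{array of $w$} is $(\mathrm{in},v_w,i_w)$ if $w$ is a left vertex, and $(\mathrm{out},v_w,i_w)$ otherwise. Map the node $(w,z)$ to position $b_w+\sum_{a\in[r]}z_a\,e_{\pi_w(\sigma(a))}$ of this array.
\end{enumerate}
The map is injective on each fiber. We always count edges with multiplicity, once for each edge of each copy, so there are $m=T|E(H)|$ of them. Multiplicities have no effect on the cost. For the smallest admissible $N$, the construction takes polynomial time.

\begin{lemma}[Completeness]\label{lem:yes}
If $\val(\Psi)\ge1-\delta$, then with probability at least $0.9$,
\[
\OPT(G)\le(1+3\theta)\frac{m}{(c-1)B}.
\]
\end{lemma}
\begin{proof}
Call a tile of a copy \emph{aligned} with a layout if each of its $2k$ segments is mapped onto a line. To delete the edges of an aligned tile, split its output lines into at most $k/(c-1)$ batches of at most $c-1$ lines. For each batch, load it, pass all input lines of the tile through the remaining pebble, and store it. The cost is at most
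\begin{equation}\label{eq:tile}
\frac{k^2}{c-1}+2k=k^2B\cdot\frac{1+2\theta}{(c-1)B},
\end{equation}
and the tile has $k^2B$ edges. Any other edge can be deleted at cost $3$.

Let $\ell$ be an optimal labeling. In each array of $v$, take the segments in direction $\ell(v)$ as lines. If a copy has $\sigma(a)=\ell(u)$ for some $a$, we process its aligned $a$-tiles as above. Such an $a$ exists with probability $1-\eta$, and an $a$-tile is aligned whenever $\ell$ satisfies the constraints of its $2k$ fibers. So the expected fraction of edges left over is at most $\eta+2k\delta\le2\eta$. With probability at least $0.9$, this fraction is at most $20\eta$. The leftover edges then cost at most $60\eta m=\theta m/(cB)$.
\end{proof}

\paragraph{Decoding a layout.}
Let $\Lambda$ be any layout of the node set. For a node $\nu$, consider the differences $\tilde\nu-\nu\in\Z_B^R$, where $\tilde\nu$ lies in the same line and the same array as $\nu$. Let $\cL(\nu)\subseteq[R]$ be the union of the supports of those differences that have at most $t$ nonzero coordinates. Then $|\cL(\nu)|\le Bt$.

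Choose a random $u$ and two independent uniform constraints $(u,v,\pi)$ and $(u,v',\pi')$ at $u$. Choose $\nu$ and $\nu'$ independently and uniformly among the nodes in the arrays of $v$ and of $v'$, respectively. Define
\[
\alpha(\Lambda)=\E\,\bigl|\pi^{-1}(\cL(\nu))\cap\pi'^{-1}(\cL(\nu'))\bigr| .
\]
This number does not depend on the random copies, and it can be computed in polynomial time. We call $\Lambda$ \emph{incoherent} if $\alpha(\Lambda)\le(Bt)^2\delta$.

\begin{lemma}\label{lem:decode}
If $\val(\Psi)\le\delta$, then every layout is incoherent.
\end{lemma}
\begin{proof}
For each $v$, choose a uniform node $\nu$ in its arrays, and label $v$ with a uniform element of $\cL(\nu)$. For each $u$, independently choose a uniform constraint $(u,v',\pi')$ and a uniform node $\nu'$ in the arrays of $v'$, and label $u$ with a uniform element of $\pi'^{-1}(\cL(\nu'))$. Use an arbitrary label when there is nothing to choose from. The expected fraction of satisfied constraints is at least $\alpha(\Lambda)/(Bt)^2$.
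\end{proof}

A layout defines fragments in each copy: two nodes of a fiber belong to the same fragment if their images share a line. This determines the good edges of the copy.

\begin{lemma}\label{lem:good}
Fix an incoherent layout. In a random copy, each edge of $H$ is good with probability at least $1-\theta$.
\end{lemma}
\begin{proof}
Fix $a\in[r]$ and two nodes of $H$ in the fibers of distinct vertices $w,w'$. We bound the probability that both are $a$-marked. Because of the random shifts, their images $\nu,\nu'$ are independent and uniform in their arrays, whatever $\sigma$ is. Hence $\sigma$ remains uniform after we condition on the two constraints and on $\nu,\nu'$.

If the first node is $a$-marked, then one of the fewer than $B$ nonzero differences $\tilde\nu-\nu$ has a support that is contained in $\pi_w(\sigma([r]))$ and contains $\pi_w(\sigma(a))$. For a support of size $j$, this has probability at most $(1-\eta)^j\cdot j/r$. The same applies to the second node. So the probability that either node is marked through a support of size greater than $t$ is at most $\frac{2B}{r}\max_{j>t}j(1-\eta)^j$.

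If both are marked through supports of size at most $t$, then
\[
\sigma(a)\in\pi_w^{-1}(\cL(\nu))\cap\pi_{w'}^{-1}(\cL(\nu')).
\]
After we remove the conditioning, this event has probability at most $4\alpha(\Lambda)/R$. The factor $4$ arises because the sides (input or output) of $\nu$ and $\nu'$ are prescribed here, but are random in the definition of $\alpha$.

By \eqref{eq:param}, both nodes are $a$-marked with probability at most $\theta/((2kB)^2r)$. An edge lies in $r$ tiles, and each tile has fewer than $(2kB)^2$ pairs of nodes. A union bound finishes the proof.
\end{proof}

A line may also combine nodes from different arrays. To deal with such lines, we define graphs $\Gamma_1,\dots,\Gamma_T$ on the set of arrays. Two arrays are adjacent in $\Gamma_j$ if some line of $\Lambda$ meets both, or if one of the first $j-1$ copies uses both. Copy $j$ is \emph{fresh} if the arrays of any two distinct vertices of $F$ are at distance greater than $4c$ in $\Gamma_j$. In particular, these arrays are distinct. The good edges of fresh copies are called \emph{counted}.

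\begin{lemma}\label{lem:counted}
With probability at least $0.9$, every incoherent layout has at least $(1-3\theta)m$ counted edges.
\end{lemma}
\begin{proof}
Let $\Delta=2KT/N=O(|V|\ln^2N)$. A copy uses a given array with probability at most $K/N$, and $KT/N\ge\ln^2n$. By the Chernoff bound, the probability that some array is used by more than $\Delta$ copies is at most $n\exp(-\frac13\ln^2n)$.

Fix an incoherent layout, and reveal the copies in order. Suppose that no array is used by more than $\Delta$ of the first $j-1$ copies. Then $\Gamma_j$ has maximum degree at most $d=B^{R+1}+K\Delta$. Since the indices $i_w$ are independent and uniform, copy $j$ fails to be fresh with conditional probability at most
\[
\frac{K^2(d+1)^{4c}}{N}=O\bigl(N^{-1/(4c+1)}\ln^{8c}N\bigr),
\]
which is at most $\theta$ for large $N_0$. In this case, let $Z_j$ be the fraction of the edges of copy $j$ that are not counted. If some array has already been used by more than $\Delta$ copies, let $Z_j=0$.

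We have $Z_j\in[0,1]$. By Lemma \ref{lem:good}, its expectation given the earlier copies is at most $2\theta$. Azuma's inequality gives $\Pr[\sum_jZ_j>3\theta T]\le\exp(-\theta^2T/2)$. There are at most $n^n$ layouts, so the total failure probability is at most
\[
n\exp(-\tfrac13\ln^2n)+n^n\exp(-\tfrac12\theta^2n\ln^2n).
\]
This is below $0.1$ for large $N_0$.
\end{proof}

\begin{lemma}\label{lem:sparse}
For any layout, let $\cI$ be a set of input lines and $\cO$ a set of output lines, with $|\cI|+|\cO|\le2c$. The number $e(\cI,\cO)$ of counted edges between them satisfies
\[
e(\cI,\cO)\le(1+\theta)\frac{|\cI||\cO|}{B}+2c(D+B).
\]
\end{lemma}
\begin{proof}
Join two lines of $\cI\cup\cO$ if they meet a common array, and call the connected components \emph{groups}. Each array meets at most one group. Two arrays that meet a group of $g$ lines are at distance at most $g$ in every $\Gamma_j$.

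Form a bipartite multigraph on the groups and the fresh copies. It has one edge between a copy and a group for each vertex of $F$ whose array in that copy meets the group. We claim that this multigraph is a forest. Suppose that it has a cycle, possibly of length two, and let $j$ be the latest copy on it. The two cycle edges at $j$ belong to distinct vertices of $F$. The rest of the cycle gives a walk between their arrays in $\Gamma_j$. The groups contribute at most $2c$ steps in total, and each of the fewer than $2c$ other copies contributes one step. This contradicts the freshness of $j$.

Root each tree that has an edge at a group. Consider a copy $j$ in such a tree, and let $w_0$ be the vertex of $F$ that corresponds to its parent edge. Let $\cI_j\subseteq\cI$ and $\cO_j\subseteq\cO$ consist of the lines that meet the array of some $w\ne w_0$ in this copy. These lines belong to child groups of $j$, so the sets are disjoint for different copies. As there are no parallel edges, each of these lines meets just one array of the copy. It therefore defines at most one fragment of the copy.

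Consider the counted edges of copy $j$ between $\cI$ and $\cO$. Every endpoint outside the fiber of $w_0$ lies in one of these fragments. Each fragment has at most $B$ edges to the fiber of $w_0$, and Lemma \ref{lem:gadget} bounds the remaining edges. So copy $j$ contributes at most
\[
(1+\theta)|\cI_j||\cO_j|/B+(D+B)(|\cI_j|+|\cO_j|).
\]
Isolated copies contribute nothing. Summing over $j$ proves the lemma.
\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
Let $c\ge C(B/\varepsilon)^6$. Whatever the value of $\Psi$, with probability at least $0.9$ every incoherent layout $\Lambda$ satisfies
\[
\cost(G,\Lambda)\ge(1-8\theta)\frac{Bm}{c-1}.
\]
\end{lemma}
\begin{proof}
We first bound the error term. Since $\theta\ge\varepsilon/13$, we have $c\ge C_0(B/\theta)^6$ with $C_0=C/13^6$. For large $C_0$, this implies $6kB\le c^2$ and $B/\theta^3\le\sqrt c$. As $D+B\le6B\tau^2+\lambda\tau$, we obtain
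\begin{equation}\label{eq:error}
\frac{B(D+B)}{\theta^2c}\le10\,C_0^{-1/3}+6\,c^{-1/6}\ln c\le\frac1{16}
\end{equation}
when $C$ is a sufficiently large absolute constant. Let $L=\lfloor\theta(c-1)\rfloor$, which is at least $\theta c/2$. By \eqref{eq:error},
\[
4c(D+B)\le\frac{\theta^2c^2}{4B}\le\frac{\theta L(c-1)}{B}.
\]

Assume the event of Lemma \ref{lem:counted}, and take any strategy for an incoherent layout. For each counted edge, consider the first moment at which the lines of both endpoints have pebbles. This moment directly follows a LOAD of one of the two lines, and we charge the edge to that LOAD.

Split the LOADs into phases of $L$ consecutive ones, where the last phase may be shorter. Let $\cN$ be the set of lines loaded in a phase. Let $\cP$ consist of $\cN$ and the at most $c-1$ lines that have pebbles just before the first LOAD of the phase. Then $|\cN|\le L$ and $|\cP|\le(1+\theta)(c-1)\le2c$. We use subscripts for the input and output parts of these sets. By Lemma \ref{lem:sparse}, the number of edges charged to the phase is at most
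\[
e(\cN_{\rm in},\cP_{\rm out})+e(\cP_{\rm in},\cN_{\rm out})
\le(1+\theta)^2\frac{L(c-1)}{B}+4c(D+B)\le(1+4\theta)\frac{L(c-1)}{B}.
\]
At least $(1-3\theta)m$ edges are charged in total. So the number of LOADs is at least
\[
\frac{1-3\theta}{1+4\theta}\cdot\frac{Bm}{c-1}-L\ge(1-7\theta)\frac{Bm}{c-1}-L.
\]
For large $N_0$ we have $L\le\theta Bm/(c-1)$, and the claim follows.
\end{proof}

The ratio between the bounds of Lemmas \ref{lem:no} and \ref{lem:yes} is
\begin{equation}\label{eq:ratio}
\frac{1-8\theta}{1+3\theta}B^2\ge(1-11\theta)B^2>(1-\varepsilon)B^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Given a game $\Psi$ from Theorem \ref{thm:ug}, construct $G$ and run the assumed algorithm. Accept if it returns a layout that is not incoherent. This test takes polynomial time, and it does not require evaluating $\cost(G,\Lambda)$.

If $\val(\Psi)\le\delta$, then we never accept, by Lemma \ref{lem:decode}. Suppose that $\val(\Psi)\ge1-\delta$. With probability at least $1-0.1-0.1-1/3>0.4$, the conclusions of Lemmas \ref{lem:yes} and \ref{lem:no} hold and the algorithm succeeds. By \eqref{eq:ratio}, its layout then costs less than every incoherent layout, so we accept. Hence $\mathrm{NP}\subseteq\mathrm{RP}$.
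\end{proof}

\paragraph{Discussion and extensions.}
Theorem \ref{thm:hard} applies in particular to algorithms that must return a pebbling strategy together with the layout. So once the layout is part of the problem, no ratio independent of $B$ is possible for all cache sizes, unless $\mathrm{NP}=\mathrm{RP}$. This does not conflict with the constant ratios of \cite{Sob24}, which concern two pebbles and a given layout. Without Theorem \ref{thm:ug}, our proof still establishes Unique Games hardness under randomized reductions.

The result has two limitations. As in \cite{Sob24}, the game charges for moving inputs and outputs, but not for reading the edges, that is, the matrix entries. Also, the gadget is a very large constant, so the theorem concerns worst-case guarantees and not the matrices that arise in applications.

\section{Approximation algorithms and repacking}\label{sec:approx}
We now allow the SWAP move of Table \ref{tab:rules}. Lines that are not full are padded with isolated dummy nodes, which may also be swapped. Let $\dyn(G,\Lambda)$ be the minimum cost of a strategy that starts with the layout $\Lambda$ and restores it at the end. Clearly $\dyn(G,\Lambda)\le\cost(G,\Lambda)$.

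\begin{proposition}\label{prop:upper}
For every $c\geq2$, every single-level DAG $G$, and all layouts $\Lambda$ and $\Lambda'$,
\[
\cost(G,\Lambda')\le B^2\cdot\dyn(G,\Lambda).
\]
In particular, every layout $\Lambda'$ satisfies $\cost(G,\Lambda')\le B^2\cdot\OPT(G)$.
\end{proposition}
\begin{proof}
Take an optimal strategy with swaps for $\Lambda$. A \emph{stay} of a node lasts from a LOAD that brings it into the cache until the REMOVE that next takes it out. Each LOAD starts $B$ stays and each REMOVE ends $B$ stays. So the stays are the edges of a $B$-regular bipartite multigraph on these moves. By K\H{o}nig's edge-coloring theorem, we can color the stays with $B$ colors so that each LOAD and each REMOVE sees every color once. At any time, the number of current input stays of a given color then equals the number of pebbled input lines. The same holds for outputs.

We first build a strategy for the layout in which every node forms its own line. It makes one pass through the original strategy for each pair of colors $(i,j)$. This pass keeps pebbles on the inputs whose current stay has color $i$ and on the outputs whose current stay has color $j$, ignoring dummy nodes. It thus uses at most $c$ pebbles. It performs a COMPUTE of the original strategy if both endpoints have pebbles, and it stores a yellow node when its stay ends. Each COMPUTE is performed in exactly one pass.

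A pass makes at most one LOAD for each original LOAD. Suppose that it stores a node at an original REMOVE of a line $f$. Since the last LOAD of $f$, either the node was swapped into $f$, or it stayed in $f$ and received a COMPUTE. In both cases $f$ became yellow, so the original strategy stored $f$ in this period. A pass stores at most one node per REMOVE. Hence each of the $B^2$ passes costs at most $\dyn(G,\Lambda)$.

Finally, we transfer this strategy to $\Lambda'$. We keep a pebble on a line as long as one of its nodes has a pebble. Whenever a node is stored, we store its line if that line is yellow. A yellow line then always contains a yellow node, so every required REMOVE is legal. Neither the cost nor the number of pebbles increases.
\end{proof}

The next theorem shows that this bound is also tight as a bound on the cost of Assumption \ref{ass:static}. Its proof does not use Theorem \ref{thm:ug}.

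\begin{theorem}\label{thm:gap}
Let $B\ge2$, $\varepsilon\in(0,1)$ and $c\ge C(B/\varepsilon)^6$. There are arbitrarily large single-level DAGs $G$, with numbers of inputs and outputs divisible by $B$, such that every layout $\Lambda$ with full lines satisfies
\[
\OPT(G)>(1-\varepsilon)B^2\cdot\dyn(G,\Lambda).
\]
\end{theorem}
\begin{proof}
Let $R\ge1/\delta$ be a multiple of $1/\eta$. Let $\Psi$ have two variables $u,v$, and one constraint for each of the $R$ cyclic shifts of $[R]$. Its value is $1/R\le\delta$. Apply the construction of Section \ref{sec:hard} with a large $N$. By Lemmas \ref{lem:decode} and \ref{lem:no}, with probability at least $0.9$,
\[
\OPT(G)\ge(1-8\theta)\frac{Bm}{c-1}.
\]
A copy sends two vertices of $F$ to the same array with probability at most $K^2/N$. So for large $N$, with probability at least $0.9$, at most $\eta T$ copies do this. Fix a DAG $G$ with both properties.

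Partition every copy into its $1$-tiles. The strategy has $J=\lceil R^{2k}\ln(1/\eta)\rceil$ rounds. In each round, every array independently receives a uniform direction in $[R]$, and its lines are the segments in that direction. A tile whose fibers go to distinct arrays is aligned in a given round with probability $R^{-2k}$. It is thus aligned in no round with probability at most $\eta$. We can therefore fix the directions so that all but $2\eta m$ edges belong to tiles that are aligned in some round.

We process each such tile in the first round in which it is aligned, at the cost given in \eqref{eq:tile}. The other edges cost $3$ each. One layout with full lines can be turned into any other by at most $n$ swaps, and each swap needs two LOADs and two STOREs. Including the first change from $\Lambda$ and the final return to it, we get
\[
\dyn(G,\Lambda)\le(1+2\theta)\frac{m}{(c-1)B}+6\eta m+4n(J+1)\le(1+3\theta)\frac{m}{(c-1)B}.
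\]
The last inequality holds for large $N$, because $6\eta=\theta/(10cB)$, $m\ge n\ln^2n$, and $J$ does not depend on $N$. The theorem follows from \eqref{eq:ratio}.
\end{proof}

Finally, a direct application of set cover shows that the condition on $c$ in Theorem \ref{thm:hard} cannot simply be dropped.

\begin{proposition}\label{prop:greedy}
For fixed $B\ge2$ and any $c\ge2$, given a single-level DAG $G$, we can find in polynomial time a layout and a strategy of cost at most $(c-1)B(1+\ln B)\cdot\OPT(G)$.
\end{proposition}
\begin{proof}
To each set of at most $B$ non-isolated outputs, assign a weight equal to its number of neighbors plus two. If the set forms a line, then its edges can be deleted at cost at most this weight, for any layout of the inputs. The greedy algorithm for weighted set cover, with sets of size at most $B$, has ratio at most $1+\ln B$ \cite{Chv79}. We use it to cover the non-isolated outputs, and we shrink the chosen sets until they are disjoint. This does not increase their weights.

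Suppose that an optimal layout has $p$ adjacent pairs of lines and $q$ output lines with an incoming edge. Each LOAD brings together at most $c-1$ new pairs, and each of these $q$ lines must be stored. So $\OPT(G)\ge p/(c-1)+q$. The output lines of this layout give a cover of weight at most $Bp+2q\le(c-1)B\cdot\OPT(G)$.
\end{proof}

\section{Conclusion}
For single-level DAGs and caches of at least $C(B/\varepsilon)^6$ lines, we determined two quantities up to a factor $1-\varepsilon$. The worst-case cost of the static cache-line assumption, relative to executions that swap words between lines, is $B^2$. Unless $\mathrm{NP}=\mathrm{RP}$, the best polynomial-time approximation ratio for choosing a layout is also $B^2$, and an arbitrary layout attains it.

By Proposition \ref{prop:greedy}, hardness of order $B^2$ requires $\Omega(B/\log B)$ lines, while our proof uses order $B^6$. We do not know the right exponent. The approximability of $\dyn(G,\Lambda)$ also remains open. Our reduction does not address it, since a constant number of layout changes makes its instances cheap whatever the value of the unique game.

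\end{document}
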